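# The Height of Adam's Loss Spikes on Strongly Convex Objectives: A Phase-Volume Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the height of the loss spikes of full-batch Adam on smooth strongly convex objectives in any fixed dimension. We take $\epsilon=0$, omit bias correction, and let the learning rate $\eta$ tend to zero. The momentum factors are $\beta_2=1-a\eta$ and $\beta_1=1-b\eta$, where $a,\kappa>0$ are fixed and $(\frac12+\kappa)a\le b\le\eta^{\kappa-1}$. The iteration has no noise. The initial state $(x_0,m_0,v_0)$ is bounded, has $v_0$ of order one, and has a density bounded by a power of $1/\eta$.

With high probability, after a burn-in and for $\eta^{-1}\mathrm{polylog}(1/\eta)$ steps, the moving average of the loss is of order $\eta^2(1-\beta_1)^2$ and the loss never exceeds $\eta^2(1-\beta_1)^3/(1-\beta_2)$, both up to logarithms. When $b$ exceeds a large constant, the first spike attains the second bound. Hence the relative height of spikes is $b/a$ up to logarithms, and large spikes are absent when $a\approx b$. This is false for worst-case initial states. The reason is that a high spike requires the state to lie in an exponentially thin set, while Adam contracts phase volume by exactly $(\beta_1\beta_2)^d$ per step.

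## 1 Introduction

The training loss of Adam (Kingma and Ba, 2015) can jump by orders of magnitude even when the gradient is exact. Ma, Wu and E (2020) wrote the momentum factors as $\beta_2=1-a\eta$ and $\beta_1=1-b\eta$ and mapped the late phase of training experimentally. They found large spikes for $b\gg a$, small oscillations for $a\approx b$, and divergence for $a\gg b$. They attributed spikes to the instability of the minimizer. That instability is present in all three regimes, so it does not explain why the ratio $b/a$ matters.

Later work has clarified the mechanism. The continuous-time limit converges when $a\le4b$, under the assumptions of Barakat and Bianchi (2021), whereas the discrete algorithm has cycles (Bock and Weiß, 2019). Cohen et al. (2022, 2024) identified the stability threshold of the preconditioned iteration and modeled the averaged motion near it. Bai et al. (2025) traced spikes to a second moment that keeps decaying after the gradient has started to grow. Fong and Yang (2026) proved that Adam is pushed toward the threshold on rank-one and some diagonal quadratics. Loh et al. (2026) obtained trapping regions for RMSprop on positive definite quadratics. Bai et al. (2026) and Tang et al. (2026) studied phase diagrams beyond quadratic losses, and Fernández-Hernández et al. (2026) analyzed how equal momentum factors respond to changes of gradient magnitude. To our knowledge, none of these works gives the height of spikes in terms of both momentum factors, or excludes large spikes for $a\approx b$ with a general Hessian.

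Two difficulties stand in the way. First, large spikes do occur at $a=b$ for some initial states, so no estimate that is uniform over initial states can give the right answer. Second, the coordinate-wise preconditioner couples all the modes, and many of them can resonate or reach the threshold together.

**Contributions.** Under the assumptions of Section 2.1, we prove the following.

1. With high probability, the late-phase loss at step $t$ is at most $\eta^2(1-\beta_1)^2$ times $t\log\frac1{\beta_1\beta_2}$ plus the logarithm of the initial density bound, up to logarithmic factors (Theorem 2). No spectral gap, non-resonance condition or injected noise is needed.
2. For large $b$, the first spike has height at least $c\,\eta^2(1-\beta_1)^2\,(b/a)\log(1/\eta)$. This matches the upper bound up to logarithms (Theorem 3).
3. The dependence on the initial density is also sharp up to logarithms. At $a=b$, typical late-phase losses are at most $\eta^4\,\mathrm{polylog}(1/\eta)$, while exceptional initial states produce spikes of height $c\eta^3$.

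Following Ma, Wu and E, we write $\alpha=\beta_2$ and $\beta=\beta_1$. Products, quotients and roots of vectors act on each coordinate, and a positive vector is identified with a diagonal matrix. We put $\Lambda=\log(1/\eta)$ and $\delta=1-\alpha$.

## 2 Preliminaries

### 2.1 The algorithm and the assumptions

We study Adam on $\mathbb R^d$ with $\epsilon=0$ and without bias correction:
$$
m_{t+1}=\beta m_t+(1-\beta)\nabla f(x_t),\quad v_{t+1}=\alpha v_t+(1-\alpha)\nabla f(x_t)^2,\quad x_{t+1}=x_t-\eta\frac{m_{t+1}}{\sqrt{v_{t+1}}}.\tag{1}
$$

- **Objective.** $f$ has a Lipschitz Hessian, $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and $\min f=f(x^*)=0$. We put $H=\nabla^2f(x^*)$.
- **Hyper-parameters.** $\alpha=1-a\eta$ and $\beta=1-b\eta$, where $a>0$ and $\kappa\in(0,\frac12]$ are fixed and $(\frac12+\kappa)a\le b\le\eta^{\kappa-1}$.
- **Initial state.** $(x_0,m_0,v_0)$ has a density bounded by $e^\ell$, with $\ell\ge0$. Almost surely $\|x_0-x^*\|\le A$, $\|m_0\|\le A$ and $1/A\le v_0\le A$.

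For example, take any fixed state with $v_0>0$ and perturb it once, uniformly at scale $\eta^{100}$. Then $\ell=O(\Lambda)$.

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $f,d,a,\kappa,A$. In particular they do not depend on $b$. The learning rate is always small enough in terms of the same quantities.

### 2.2 Rescaled variables

Let $\theta=\frac{\eta(1-\beta)}{2(1+\beta)}\asymp b\eta^2$, and define
$$
\xi_t=\frac{x_t-x^*}\theta,\quad G_t=\frac{\nabla f(x_t)}\theta,\quad F_t=\frac{2f(x_t)}{\theta^2},\quad p_t=\frac{(1+\beta)m_t}{(1-\beta)\theta},\quad Y_t=\frac{\sqrt{v_{t+1}}}\theta,\quad r_t=p_t+G_t .
$$
A scalar version of $r_t$ appears in Fong and Yang (2026). We have $F\asymp\|\xi\|^2\asymp\|G\|^2$, and (1) becomes
$$
Y_t^2=\alpha Y_{t-1}^2+\delta G_t^2,\qquad p_{t+1}=\beta p_t+(1+\beta)G_t,\qquad \xi_{t+1}=\xi_t-2w_t,\qquad w_t=\frac{p_{t+1}}{Y_t}.\tag{2}
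$$
We also use
$$
k=r^\top Y^{-1}r,\quad j=G^\top Y^{-1}G,\quad D=H^{-1/2}YH^{-1/2},\quad Z=D-I,\quad y=H^{-1/2}G,\quad z=H^{-1/2}r .
$$
For a quadratic objective, one step sends $(y,z)$ to $\Phi(y,z)=(y^\circ,z^\circ)$, where
$$
y^\circ=y-2D^{-1}(y+\beta z),\qquad z^\circ=y+\beta z+y^\circ .
$$
In each eigendirection of $Z$ this gives
$$
z^\circ-\beta z=y+y^\circ,\qquad z^\circ+\beta z=Z(y-y^\circ),\qquad Z(y^\circ)^2+(z^\circ)^2=Zy^2+\beta^2z^2.\tag{3}
$$
The stability threshold of Cohen et al. (2022) is $\lambda_{\min}(Z)=0$.

### 2.3 Phase volume

**Proposition 1.** *The map (1) is injective on $\{v>0\}$ and has Jacobian determinant $(\alpha\beta)^d$. Consequently $(\xi_t,p_t,Y_t^2)$ and $(\xi_t,r_t,Y_t^2)$ have densities at most $\exp(\ell+Cb\eta t)$.*

*Proof.* The map is a composition of three updates. Each changes one of $m,v,x$ by multiplying it by $\beta$, $\alpha$ or $1$, respectively, and adding a function of the other variables. The change to the rescaled variables is triangular, with determinant at least one. ∎

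## 3 Adam: spike heights as a function of a and b

Let $\bar f_t=(1-\alpha)\sum_{s\le t}\alpha^{t-s}f(x_s)$ be the moving average of the loss.

**Theorem 2.** *There is an exponent $C_d$, depending only on $d$, with the following property. Let $T\ge\Lambda^4$, and suppose that $V=\ell+bT$ is at most $\eta^{\kappa/2-1}$. With probability at least $1-e^{-V}$, for all $\Lambda^4/\eta\le t\le T/\eta$,*
$$
f(x_t)\le\Lambda^{C_d}\,\theta^2\,V,\qquad c\,\theta^2\le\bar f_t\le\Lambda^{C_d}\,\theta^2\,V/b .
$$

By Proposition 1, $V$ bounds the logarithm of the density of the state at time $T/\eta$, up to a constant factor.

For the converse, let $t_*$ be the last time with $\alpha^{t/2}\ge C_0\theta$, where $C_0$ is a sufficiently large constant. Thus $t_*\asymp\Lambda/\eta$.

**Theorem 3.** *There is a constant $b_1$ such that the following holds in each of two cases.*

*(a) $b\ge b_1$ and $\ell\le c/\eta$. In this case put $\lambda=b\Lambda$.*

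*(b) $C(b+\Lambda)\le\lambda\le c/\eta$, and the initial state is uniform on $\{\|x_0-x^*\|,\|m_0\|\le e^{-\lambda}\}\times[1,2]^d$.*

*With probability at least $1-e^{-c/\eta}$,*
$$
f(x_{t_*})\le\theta^2e^{-c\lambda},\qquad\max_{t_*\le t\le t_*+C/\eta}f(x_t)\ge c\,\theta^2\lambda .
$$
*Moreover, whenever Theorem 2 applies in these cases, its bound on $f(x_t)$ holds on all of $[t_*,T/\eta]$, with the probability stated there.*

Now take $\ell$ and $T$ polylogarithmic in $1/\eta$. The two theorems separate the regimes as follows.

1. **The spike regime.** For $b\ge b_1$, the highest loss on $[t_*,T/\eta]$ lies between $c\,\eta^4b^3\Lambda$ and $\eta^4b^3\Lambda^C$. The late-phase moving average is $\eta^4b^2$ up to logarithms. Their ratio is $(1-\beta)/(1-\alpha)=b/a$ up to logarithms.
2. **The oscillation regime.** For bounded $b/a$ in our range, including $a=b$, the late-phase loss never exceeds its moving average by more than a polylogarithmic factor.

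Case (b) with $a=b$ and $\lambda=c/\eta$ gives spikes of height $c\eta^3$. So the smoothness of the oscillation regime is a property of typical trajectories.

## 4 The late phase: amplitude and delayed instability

A spike occurs when $Y$ decays past the threshold before the unstable mode has become visible. This is delayed loss of stability, a classical phenomenon in slow-fast systems (Neishtadt, 1987).

A heuristic computation fixes the scales. Reaching $\lambda_{\min}(Z)=-\gamma$ takes about $\gamma/\eta$ steps, during which the mode grows at rate about $\sqrt\gamma$. It must therefore start from size $\exp(-c\gamma^{3/2}/\eta)$. Restoring stability within $\gamma^{-1/2}$ steps then requires $F\asymp\gamma^{3/2}/\eta$. The height of the spike is thus comparable to the logarithm of the required smallness. The rest of this section makes that statement rigorous for interacting modes.

### 4.1 Levels and controlled intervals

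Put
$$
K=\Lambda^{d+8},\quad M=K^{5d+9},\quad\gamma_0=K^{-2d-2},\quad h_c=K^4/\eta,\quad h_f=h_c/\gamma_0,\quad h_*=M^2\Lambda^8V .
$$
We use two kinds of levels $h$.

- A **coarse level** is a number $h=2^ih_c\le C\Lambda\theta^{-2}$ with $i\ge0$, and it has $\gamma=1$. Coarse levels are used only for $b<b_1$ and $t\le\Lambda^4/\eta$.
- A **fine level** is a number $h=2^{-i}h_f\ge h_*$ with $i\ge0$, and it has $\gamma=(\eta h/M)^{2/3}\le\gamma_0$.

The *next* level after $h$ is $h/2$, of the same kind, with two exceptions. The coarse level $h_c$ is followed by the fine level $h_f$, and the lowest fine level is followed by itself.

At a given level, define the amplitude and the size by
$$
N=F+z^\top(Z+\gamma)^{-1}z,\qquad S=N+b\|Y\|^2 .
$$
At a coarse level $N=F+k$.

An interval of at most $\lceil\Lambda^2/\eta\rceil$ steps is **controlled** if $S\le h$ on it and the following side condition holds. At a fine level, $Z\succeq-\gamma/2$ on the interval. At a coarse level, either $h\ge\eta^{-3}$, or $F\le2h$ during the preceding $\lceil\eta^{-1/2}\rceil+1$ steps.

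A time $s$ is **good** if $[s,s]$ is controlled, $S_s\le h/\Lambda$, and, at a fine level, $Z_s\succeq-\gamma/4$.

The first ingredient is deterministic. It says that shallow crossings of the threshold cannot build up a large amplitude over a controlled interval, however many of them occur.

**Proposition 4.** *On a controlled interval $[s,t]$,*
$$
N_t+b\eta\sum_{s\le\tau<t}k_\tau\le N_s+h/\Lambda^3.\tag{4}
$$
*If $t-s\ge1/\eta$, the average of $N-F-k$ over the interval is $O(h/K)$. Finally, $S_{t+1}\lesssim S_t+h/\Lambda$, provided that $Z_t\succeq-\gamma/3$ when the level is fine.*

The second ingredient says that long crossings are unlikely. A **delay** is a controlled interval in $[0,2T/\eta]$ of one of two kinds:

- (i) its level is fine, it has $\lfloor\gamma/(12\delta)\rfloor$ steps, and $\lambda_{\min}(Z)\le-\gamma/8$ throughout;
- (ii) its level is the coarse level $h_c$, it has $\lceil1/\eta\rceil$ steps, and $\lambda_{\min}(Z)\le-\gamma_0/8$ throughout.

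**Proposition 5.** *Under the hypotheses of Theorem 2, a delay exists with probability at most $e^{-V}$.*

These two propositions are proved in Appendices A and B.

### 4.2 Descent through the levels

**Proposition 6.** *Suppose that there is no delay, and let $s\le T/\eta$ be good for $h$, with $s\le\Lambda^4/(2\eta)$ if $h$ is coarse. Then $[s,s+\lceil\Lambda^2/\eta\rceil]$ is controlled, and its second half contains a time that is good for the next level.*

*Proof.* Consider any controlled interval $[s',t]$, and put $\bar Y=\sqrt{h/b}$. At both kinds of level, $(b\eta)^2\bar Y\lesssim\Lambda^{1/2}$. For $J=\xi\cdot p$, equation (2) gives
$$
(1+\beta)\,\xi_\tau\cdot G_\tau=J_{\tau+1}-J_\tau+b\eta J_\tau+2p_{\tau+1}\cdot w_\tau.\tag{5}
$$
Convexity gives $\xi\cdot G\ge F/2$. Also $p_{\tau+1}\cdot w_\tau\le2(k_\tau+j_\tau)$ and $|J|\lesssim(1+\sqrt{\bar Y})N$, while
$$
b\eta J\le b\eta\,\xi\cdot r\le F/4+C(b\eta)^2\bar Yk .
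$$
Since $\delta G_\tau^2/Y_\tau\le2(Y_\tau-\sqrt\alpha Y_{\tau-1})$, we have $b\eta\sum j_\tau\lesssim b\Lambda^2\bar Y\le h/\Lambda^3$.

Sum (5), and then use (4) and the recursion for $Y$. This gives
$$
b\eta\sum_{\tau=s'}^tF_\tau+S_t\lesssim\Lambda^{1/2}\big(S_{s'}+h/\Lambda^3\big).\tag{6}
$$

Take $s'=s$. Then $S_t\lesssim h\Lambda^{-1/2}$ as long as $[s,t]$ is controlled. At a fine level we also have $Z_t\succeq-\gamma/3$. Indeed, $D_{\tau+1}\succeq\sqrt\alpha D_\tau$, so otherwise $\lambda_{\min}(Z)<-\gamma/4$ during the preceding $\lfloor\gamma/(12\delta)\rfloor$ steps. Those steps would lie after $s$ and form a delay. The last statement of Proposition 4 now extends control to $t+1$. Hence the whole window is controlled.

By (4), (6) and the recursion for $Y$, the sum of $F+k+b\|Y\|^2$ over the window is $O(h\Lambda^{-1/2}/\eta)$. The second statement of Proposition 4 then gives a time $s'$ in the first half with $S_{s'}\lesssim h\Lambda^{-5/2}$. By (6), $S\lesssim h/\Lambda^2$ throughout the second half. This finishes the proof for coarse $h>h_c$.

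At a fine level, the second half contains a time with $Z\succeq-\gamma/8$, because there is no delay. At that time, replacing $\gamma$ by $2^{-2/3}\gamma$ multiplies $S$ by at most $3$, so the time is good for the next level.

At $h_c$, the second half contains a time with $Z\succeq-\gamma_0/8$. There $(Z+\gamma_0)^{-1}\preceq2\gamma_0^{-1}(Z+1)^{-1}$, so the time is good for $h_f$. ∎

*Proof of Theorem 2.* Work on the event that there is no delay.

If $b<b_1$, then $S_0\lesssim\theta^{-2}$, so time $0$ is good for a coarse level $h\asymp\Lambda\theta^{-2}$. After $O(\Lambda)$ applications of Proposition 6, which take $O(\Lambda^3/\eta)$ steps, we reach the lowest fine level. If $b\ge b_1$, Lemma 7 in Appendix C shows that $t_*$ is already good for that level.

From then until $T/\eta$, Proposition 6 gives $F+b\|Y\|^2\le2h_*$ and $Y\succeq H/2$. Finally,
$$
\theta^2\|Y_t\|^2=\alpha^{t+1}\|v_0\|_1+(1-\alpha)\sum_{s\le t}\alpha^{t-s}\|\nabla f(x_s)\|^2 .
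$$
The first term is negligible for $t\ge\Lambda^4/\eta$, and the second is comparable to $\bar f_t$. The theorem follows with $C_d=2(d+8)(5d+9)+9$. ∎

## 5 Discussion

The ratio $b/a$ has a direct meaning. The second moment needs about $\Lambda/(1-\alpha)$ steps to decay to the stability threshold. In that time, momentum damping contracts phase volume by a factor $\exp(-c\Lambda b/a)$. When $b\gg a$, this contraction concentrates typical trajectories near the minimizer and produces a long delay. When $a\approx b$, there is too little contraction to put typical trajectories into any set that produces a long delay.

The results have limits. They are asymptotic in $\eta$, and the exponent $C_d$ is surely far from optimal. The lower bound concerns the first spike, and we do not claim that equally high spikes recur. We have not treated $\epsilon>0$, bias correction with $m_0=v_0=0$, the range $b\le a/2$, or nonconvex objectives.

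Proposition 1 needs no convexity, so the same explanation may apply to neural networks. Extending Proposition 4 to a Hessian that changes along the trajectory would be an important step in that direction.

## Appendix A. Proof of Proposition 4

The **gain** of a quantity over $[s',t']$ means its increment plus $b\eta\sum_{s'\le\tau<t'}k_\tau$. Gains add over adjacent intervals.

Split each update of $Y$ into a decay and an increase. Put $Z_t^-=\sqrt\alpha D_t-I\preceq Z_{t+1}$, and measure the increase by
$$
\chi_t^q=\log\det(Z_{t+1}+q)-\log\det(Z_t^-+q)\ge0 .
$$

### A.1 An energy identity

The trapezoid rule gives $F_{t+1}-F_t=-2(G_t+G_{t+1})\cdot w_t+O(\theta\|w_t\|^3)$. Since $Y_tw_t=G_t+\beta r_t=r_{t+1}-G_{t+1}$, it follows that
$$
(F+k-j)_{t+1}-(F+k-j)_t=-(1-\beta^2)k_t+(r_{t+1}^2-G_{t+1}^2)\cdot\Big(\frac1{Y_{t+1}}-\frac1{Y_t}\Big)+O(\theta\|w_t\|^3).\tag{7}
$$
Let $E=F+\sqrt\alpha\,k-j$. This is a discrete relative of the Lyapunov function of Barakat and Bianchi (2021). We have $Y_{t+1}\ge\sqrt\alpha Y_t$ and $1-\beta^2-(1-\sqrt\alpha)\ge b\eta$. Therefore
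$$
E_{t+1}+b\eta k_t\le E_t+(e^{\chi_t^1}-1)\,j_{t+1}+C\theta\|w_t\|^3.\tag{8}
$$

### A.2 Coarse levels

Put $\sigma=(\eta h)^{-1/4}\le1/K$. Since $|G_t|\le Y_t/\sqrt\delta$, we have $j_t\lesssim\sigma^2h$. We claim that
$$
\|w_t\|\lesssim(h/\eta)^{1/4}=\sigma\sqrt h .
$$
The usual Cauchy–Schwarz estimate, with $1-\beta^2/\alpha\gtrsim b\eta$, gives $|m_t|\lesssim\sqrt{bv_t}$. Hence $\|w_t\|\lesssim1/\eta$, which proves the claim if $h\ge\eta^{-3}$.

Otherwise, write
$$
w_t=(\beta Y_{t-1}/Y_t)\,w_{t-1}+(1+\beta)G_t/Y_t .
$$
The first coefficient lies in $[0,1]$, and the second term is at most $2/\sqrt\delta$ in each coordinate. Suppose that a coordinate of $w_t$ has absolute value $u>4n/\sqrt\delta$. Then during the preceding $n$ steps it had the same sign and absolute value at least $u/2$. Since $\|\xi\|\lesssim\sqrt h$, this forces $nu\lesssim\sqrt h$. Taking $n=\lceil(\eta h)^{1/4}\rceil$ proves the claim before the last time of the interval. One more step of the recursion covers the last time.

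In (7), write $r_{t+1}^2-G_{t+1}^2=p_{t+1}^2+2p_{t+1}G_{t+1}$. The first part contributes at most $(1-\sqrt\alpha)(k_{t+1}+C\sigma h)$. The second contributes at most $C\|w_t\|\|G_{t+1}\|(\chi_t^1+\eta)$.

By telescoping from time $0$, $\sum\chi_t^1\lesssim\Lambda^4$. The gain of $E$ is therefore at most $C\sigma\Lambda^4h+C\Lambda^2\eta^{1/4}h^{3/4}$. As $|N-E|\lesssim(\sigma^2+\eta)h$, (4) follows.

The second statement of the proposition is trivial at a coarse level. The third follows from $F_{t+1}\lesssim F_t+\|w_t\|^2$, from $k_{t+1}\lesssim k_t+j_t+j_{t+1}$, and from the recursion for $Y$.

### A.3 Fine levels

**Step 1: basic estimates.** We have $\eta h=M\gamma^{3/2}$ and $h\ge M^2\max(b,1)$. Hence
$$
\max(\eta,b\eta)\le\gamma^{3/2}/M,\qquad\theta\sqrt h\le\eta^{1/3}\gamma,\qquad Y\gtrsim1 .
$$
Taylor expansion gives $F=\|y\|^2+O(\theta h^{3/2})$ and
$$
(y_{t+1},z_{t+1})=(y^\circ,z^\circ)+(\nu_t,\nu_t),\qquad\|\nu_t\|\lesssim\theta(F_t+F_{t+1}).
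$$
By (3), $\|y_{t+1}\|^2+z_{t+1}^\top(Z_t+\gamma)^{-1}z_{t+1}\lesssim h$. The recursion for $Y$ gives $\sum F_t\lesssim\Lambda^2h/(b\eta)$, so
$$
\sqrt{h/\gamma}\,\sum\|\nu_t\|+\theta\sum\|w_t\|^3\lesssim\eta^{1/3}h.\tag{9}
$$

For $q\in[\gamma,1]$, define
$$
\Pi_q=q(Z+q)^{-1},\qquad N_q=F-y^\top\Pi_qy+z^\top(Z+q)^{-1}z,
$$
$$
W_q=(Z+\gamma)^{-1}-(Z+q)^{-1},\qquad I_q=N-N_q=y^\top\Pi_qy+z^\top W_qz\ge0 .
$$
Roughly, $I_q$ is the amplitude of the modes within distance $q$ of the threshold.

Let $\Pi^-_{q,t}=q(Z_t^-+q)^{-1}$. Since $D\preceq2(Z+q)/q$,
$$
\Pi_{q,t}\preceq\Pi_{q,t}^-\preceq(1+C\eta/q)\,\Pi_{q,t},\qquad0\preceq\Pi^-_{q,t}-\Pi_{q,t+1}\preceq\chi_t^q\,\Pi^-_{q,t}.\tag{10}
$$
Also $\chi_t^q\le\chi_t^\gamma$. As $\log\det(Z+q)=O(\Lambda)$, over any $n$ consecutive steps
$$
\sum\chi_t^q\lesssim\Lambda+\eta n/q.\tag{11}
$$

Let $R=(Y_{t+1}-(1-q)H)^{-1}$. Concavity of $\log\det$ gives
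$$
\chi_t^q\ge\operatorname{tr}\big[R(Y_{t+1}-\sqrt\alpha Y_t)\big]\ge\frac\delta2\sum_iR_{ii}\frac{G_{t+1,i}^2}{Y_{t+1,i}}.\tag{12}
$$
At time $t+1$ we have $y^\top\Pi_qy=qG^\top RG\le dq\sum_iR_{ii}G_i^2$ and $qR_{ii}\le2/Y_i$. Separating the coordinates with $Y_i\le K^2$ from the others yields
$$
(y^\top\Pi_qy)_{t+1}\lesssim K^2q\chi_t^q/\eta+h/K^2.\tag{13}
$$

Finally, divide the last identity in (3) by $Z+q$, and use (9) and (10). Over an interval $[s',t']$ of $n$ steps,
$$
\text{gain of }N_q\le\sum_t y_{t+1}^\top(\Pi_{q,t}^--\Pi_{q,t+1})y_{t+1}+Ch(\eta n/q+\eta^{1/3}).\tag{14}
$$
Bounding each positive semidefinite matrix in this sum by its trace gives
$$
\text{gain of }N_q\le2h(\operatorname{tr}\Pi_{q,s'}-\operatorname{tr}\Pi_{q,t'})+Ch(\eta n/q+\eta^{1/3}).\tag{15}
$$

**Step 2: the amplitude near the threshold is small on average.** We show that
$$
\text{the average of }I_q\text{ over any }n\ge q/(\eta K^{2d+4})\text{ consecutive times is }O(h/K).\tag{16}
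$$
In each eigendirection, (3) gives
$$
y^\circ z^\circ-\beta yz=\tfrac12(y+y^\circ)^2-\tfrac Z2(y-y^\circ)^2,\qquad2\beta z=Z(y-y^\circ)-(y+y^\circ).
$$
Hence $\beta^2z^2\le y^\circ z^\circ-\beta yz+\frac12ZD(y-y^\circ)^2$. Multiply by $W_qD^{-1}$ and use $W_qZ\preceq\Pi_q$. With $\Psi=y^\top D^{-1}W_qz$, this gives
$$
\beta^2z^\top W_qD^{-1}z\le y^{\circ\top}D^{-1}W_qz^\circ-\beta\Psi+y^\top\Pi_qy+y^{\circ\top}\Pi_qy^\circ .
$$

Put $\hat\chi_t=\chi_t^\gamma+\eta/\gamma$. By (10), $W_{q,t+1}-W_{q,t}$ lies between $\pm C\hat\chi_t(Z_t+\gamma)^{-1}$. The increments of $D^{-1}$ and $\Pi_q$ have norm $O(\hat\chi_t)$. So the first and last terms on the right equal $\Psi_{t+1}$ and $(y^\top\Pi_qy)_{t+1}$, up to $O(\hat\chi_th/\sqrt\gamma+\eta^{1/3}h)$.

Also $|\Psi|\lesssim h/\sqrt\gamma$. Sum the inequality, and use (11) and (13). The averages of $y^\top\Pi_qy$ and $z^\top W_qD^{-1}z$ are at most a constant times
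$$
K^2\Big(\frac{q\Lambda}{\eta n}+1\Big)+\frac h{K^2}+\frac h{\sqrt\gamma}\Big(\frac\Lambda n+\frac\eta\gamma+b\eta\Big)+\eta^{1/3}h\lesssim\frac h{K^2}.
$$
Separating the eigenvalues $D\le K$ from the others gives $W_q\preceq KW_qD^{-1}+(2/K)(Z+\gamma)^{-1}$, which proves (16). Since $N-F-k\le I_1$, the second statement of the proposition follows.

**Step 3: short intervals.** Let $\phi_t=(y^\top\Pi_\gamma y)_t=(N-N_\gamma)_t$. The identity $y_{t+1}+y_t=z_{t+1}-\beta z_t$ gives
$$
\|\Pi_{\gamma,t}^{1/2}y_{t+1}\|\le\sqrt{\phi_t}+C\sqrt{\gamma h}.
$$
By (10), $\sqrt{\phi_{t+1}}\le\sqrt{\phi_t}+C\sqrt{\gamma h}$.

With $Z$ frozen, this estimate and (3) bound the one-step gain of $N$ by $C\sqrt\gamma\,h$. Replacing $Z_t$ by $Z_{t+1}$ adds at most $C\eta h/\gamma\lesssim\sqrt\gamma\,h$. This proves the third statement of the proposition.

It also allows us to discard the first $\lceil1/(K\sqrt\gamma)\rceil$ steps of the controlled interval, at a cost $O(h/K)$. By (11) and (13), the average of $\phi$ over any interval of that length is $O(K^3\Lambda h/M+h/K^2)$. The bound on the increments of $\sqrt\phi$ then gives $\phi_t\lesssim h/K^2$ at every remaining time.

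For $q=\gamma$, each summand in (14) is now at most $C\chi_t^\gamma(\phi_t+\gamma h)\lesssim\chi_t^\gamma h/K^2$. Thus
$$
\text{the gain of }N\text{ over at most }n_0=\lceil\gamma/(K\eta)\rceil\text{ steps is at most }Ch/K.\tag{17}
$$

**Step 4: induction on the number of modes.** Simply adding (17) over many intervals would lose a power of $\eta$. We avoid this loss by counting the modes near the threshold.

Let $\zeta_1\le\dots\le\zeta_d$ be the eigenvalues of $Z$, and put $\zeta_{d+1}=\infty$. Consider $n\in\{n_0,2n_0,4n_0,\dots\}$ with $\eta n\le\gamma_0$. For $0\le i\le d$, let $\Gamma_i(n)$ be the largest gain of $N$ over a subinterval of at most $n$ steps on which
$$
\zeta_{i+1}\ge K^{2i+2}\eta n,
$$
or zero if there is no such subinterval.

For $i=0$, take $q=K\eta n$. Then $\Pi_q\preceq1/K$ and $I_q\lesssim h/K$, so (15) gives $\Gamma_0(n)\lesssim h/K$. For $i\ge1$ and $n>n_0$, we claim that
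$$
\Gamma_i(n)\le\Gamma_i(n/2)+\Gamma_{i-1}(n)+Ch/K.\tag{18}
$$

Let $[s',t']$ be an admissible subinterval. Let $t_1$ be its first time with $\zeta_i\ge2K^{2i}\eta n$, or $t'$ if there is none. Since $D$ shrinks by at most a factor $\sqrt\alpha$ per step, $\zeta_i\ge K^{2i}\eta n$ at all later times of the subinterval. So the gain over $[t_1,t']$ is at most $\Gamma_{i-1}(n)$. If $t_1-s'\le n/2$, the claim follows.

Otherwise put $q=K^{2i+1}\eta n$. By (16), there is $t_0\in[t_1-n/2,t_1)$ with $I_q(t_0)\lesssim h/K$. At both $s'$ and $t_0$,
$$
-q/K\le\zeta_1\le\zeta_i\le2q/K,\qquad\zeta_{i+1}\ge Kq .
$$
Hence $\operatorname{tr}\Pi_q=i+O(1/K)$ at both times. By (15), the gain of $N_q$ over $[s',t_0]$ is at most $Ch/K$. The same holds for $N=N_q+I_q$, because $I_q(s')\ge0$. The gain over $[t_0,t_1]$ is at most $\Gamma_i(n/2)$. This proves (18).

There are $O(\Lambda)$ values of $n$, so (17) and (18) give $\Gamma_d(n)\lesssim\Lambda^dh/K$. For $i=d$ the condition on eigenvalues is empty.

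**Step 5: the whole interval.** Let $n_1$ be the largest $n$ in Step 4. By (16), we can cut the interval into blocks of at most $n_1$ steps so that $I_1\lesssim h/K$ at every interior endpoint. Step 4 bounds the gains over the first and last blocks.

Consider another block, starting at $s'$, and let $e_t$ be the gain of $E$ over $[s',t]$. Note that $N-E=I_1+(1-\sqrt\alpha)k\ge j$. Step 4 therefore gives $j_t\le B-e_t$, where $B=C\Lambda^dh/K$. Substituting this in (8), we obtain
$$
B-e_{t+1}\ge e^{-\chi_t^1}(B-e_t)-C\theta\|w_t\|^3 .
$$
The gain of $E$ over the block is thus at most $B\sum\chi_t^1+C\theta\sum\|w_t\|^3$.

Add these bounds and use (9) and (11). At interior endpoints $N-E=O(h/K)$, so the total gain of $N$ is at most $C\Lambda^{d+2}h/K\le h/\Lambda^3$. ∎

## Appendix B. Proof of Proposition 5

We show that every delay passes through a set of very small volume. To bound the width of that set we compare two trajectories, as Jin et al. (2017) do near saddle points. A tilde marks the second trajectory, and $\Delta$ denotes a difference.

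### B.1 Delays of the first kind

By (11), $\sum\hat\chi_t\lesssim\Lambda$ over a delay. So it contains an interval $[s,s+n]$ with
$$
n=\lfloor\gamma/(\eta M\Lambda^6)\rfloor,\qquad\sum\hat\chi_t\lesssim1/(M\Lambda^5).
$$
Let $\mathcal B$ be the set of states $(\xi_s,r_s,Y_s^2)$ that start a controlled interval with these properties and have $\lambda_{\min}(Z_s)\le-\gamma/8$.

Take two states in $\mathcal B$ with the same $Y_s$. Along both trajectories, $Z_t+\gamma=(1+o(1))(Z_s+\gamma)$ as quadratic forms. By the pigeonhole principle there is $g>0$, depending only on $Y_s$, with $g^2\in[\frac1{32},\frac1{16}]$ such that the spectrum of $Z_t/\gamma$ stays at distance at least $c$ from $-g^2$.

**The difference equation.** Define
$$
\hat y=H^{1/2}\Delta\xi,\qquad\hat z=H^{-1/2}\Delta r,\qquad\omega_i=\Lambda\sqrt{hR_{ii}/\gamma},\qquad R=(Y_s-(1-\gamma)H)^{-1},
$$
$$
\|\Delta\|_t^2=\|\hat y\|^2+\hat z^\top(Z_t+\gamma)^{-1}\hat z+\|\omega\Delta Y\|^2 .
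$$
By (2), $(\hat y,\hat z)$ evolves by $\Phi$ with two additional terms.

- The Taylor remainder has norm $O(\theta\sqrt{h/\gamma})\|\Delta\|_t=O(\eta^{1/3}\sqrt\gamma)\|\Delta\|_t$.
- The vector $2H^{1/2}Y_t^{-1}(\tilde w_t\Delta Y_t)$ is added to both components. Its squared norm is $O(h\sum_iR_{ii}\Delta Y_i^2)=O(\gamma/\Lambda^2)\|\Delta\|_t^2$.

In the other direction,
$$
|\Delta Y_{t+1}|\le|\Delta Y_t|+\delta\Big(\frac{|G_{t+1}|}{Y_{t+1}}+\frac{|\tilde G_{t+1}|}{\tilde Y_{t+1}}\Big)|\Delta G_{t+1}|.\tag{19}
$$
By (12),
$$
\omega_i\,\delta\,\frac{|G_{t+1,i}|}{Y_{t+1,i}}\lesssim\Lambda\big(M\sqrt\gamma\,\chi_t^\gamma\big)^{1/2}\le\frac{\sqrt\gamma}\Lambda+M\Lambda^3\chi_t^\gamma .
$$
The same bound holds for the second trajectory. Thus the difference evolves by $\Phi\oplus I$, with relative error $O(\sqrt\gamma/\Lambda+e_t)$. Here $e_t$ is $M\Lambda^3$ times the sum of the two values of $\hat\chi_t$, so $\sum e_t\lesssim\Lambda^{-2}$.

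**An indefinite quadratic form.** In an eigendirection of $Z_t$, put $\zeta=Z_t/\gamma$ and $u=\hat z/\sqrt\gamma$. For $\zeta\le2$, in the coordinates $(\hat y,u)$,
$$
-\Phi=I+2\sqrt\gamma\begin{pmatrix}0&1\\-\zeta&0\end{pmatrix}+O(\gamma).
$$
The operator $\mathcal L=u\,\partial_{\hat y}-\zeta\hat y\,\partial_u$ has eigenvalues $0,\pm2\sqrt{-\zeta}$ on quadratic forms. Away from $\zeta=-g^2$, the equation
$$
(\mathcal L-2g)Q^1=-(\hat y^2+u^2)
$$
therefore has a solution whose coefficients are bounded and Lipschitz in $\zeta\in[-\frac12,2]$. Extend them in a Lipschitz way across the excluded gap.

For $\zeta\ge1$, the form $Q^0=(\zeta\hat y^2+u^2)/(\zeta+1)$ is at least half the squared norm. By (3), it does not increase under $\Phi$.

Let $Q$ equal $Q^1$ for $\zeta\le1$ and $Q^0$ for $\zeta\ge2$, with linear interpolation between them. Sum over eigendirections and add $\|\omega\Delta Y\|^2$. With $\varrho^2=1+4g\sqrt\gamma$, the resulting form $Q_t$ satisfies
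$$
|Q_t(\Delta)|\lesssim\|\Delta\|_t^2,\qquad Q_t\big((\Phi\oplus I)\Delta\big)\le\varrho^2Q_t(\Delta)-c\sqrt\gamma\,\|\Delta\|_t^2 .
$$

The coefficients of $Q^0$ are affine in $\Pi_\gamma$. Those of $Q-Q^0$ have the form $\Pi_\gamma\psi(\Pi_\gamma)\Pi_\gamma$ with $\psi$ bounded and Lipschitz. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, so (10) gives
$$
|Q_{t+1}(\Delta)-Q_t(\Delta)|\lesssim\hat\chi_t\|\Delta\|_t^2 .
$$
As in Step 3 of Appendix A.3, we also have $\|\Delta_{t+1}\|_{t+1}^2\le(1+C\sqrt\gamma+Ce_t)\|\Delta_t\|_t^2$. Consequently, for a sufficiently large constant $C'$, the quantity
$$
\mathcal Q_t=Q_t(\Delta_t)+C'\Big(\sum_{t\le\tau<s+n}e_\tau\Big)\|\Delta_t\|_t^2
$$
satisfies $\mathcal Q_{t+1}\le\varrho^2\mathcal Q_t$.

**The volume.** Choose an eigendirection of $Z_s$ with $\zeta\le-1/8$, and in it take the direction $(\hat y,u)=(1,\sqrt{-\zeta})$. The equation for $Q^1$ gives $Q_s\le-c\|\cdot\|_s^2$ in that direction. If our two states differ only in that direction, then
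$$
\|\Delta_{s+n}\|_{s+n}\gtrsim\varrho^n\|\Delta_s\|_s .
$$
The left side is at most $\eta^{-C}$, and $n\log\varrho\gtrsim h/(M^2\Lambda^6)\ge\Lambda^2V$.

The set $\mathcal B$ lies in a ball of radius $\eta^{-C}$. By Fubini's theorem its volume is at most $\eta^{-C}\exp(-c\Lambda^2V)$. Proposition 1 bounds the density by $e^{CV}$. A union bound over times and levels leaves probability at most $\frac12e^{-V}$.

### B.2 Delays of the second kind

Here $\lambda_0=\lambda_{\max}(Y_s^{-1}H)$ may be large, so we use different coordinates. Since $s\le\Lambda^4/\eta$, we have $Y_s\ge e^{-C\Lambda^4}$.

As $\sum\chi_t^1\lesssim\Lambda^4$, the delay contains an interval $[s,s+n]$ with
$$
n=\lfloor\eta^{\kappa/4-1}\rfloor,\qquad\sum(\chi_t^1+\eta)\le\varepsilon:=\eta^{\kappa/5}.
$$
On it, $Y_t=(1+O(\varepsilon))Y_s$ and $\delta G_{t+1}^2/Y_{t+1}^2\lesssim\varepsilon$. Also $\lambda_0\ge1+\gamma_0/8$ and $\|w_t\|\lesssim K^2\eta^{-1/2}$.

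For two such trajectories with the same $Y_s$, put
$$
\hat y=Y_s^{1/2}\Delta\xi,\qquad\hat p=Y_s^{-1/2}\Delta p,\qquad\hat v=\lambda_0^{-1}\varepsilon^{-1/4}\eta^{-1/2}\,Y_s^{-1/2}\Delta Y .
$$
By (2) and (19), the vector $\Delta=(\hat y,\hat p,\hat v)$ evolves with error $O(\eta^c\lambda_0\|\Delta\|)$ under the fixed linear map $\mathcal A$ given by
$$
\hat p'=\beta\hat p+(1+\beta)Y_s^{-1/2}HY_s^{-1/2}\hat y,\qquad\hat y'=\hat y-2\hat p',\qquad\hat v'=\hat v .
$$
We have $\|\mathcal A\|\lesssim\lambda_0$. Its top block has characteristic polynomial $X^2+(1+\beta)(2\lambda_0-1)X+\beta$, which has a real root of modulus at least $2\lambda_0-1$.

Choose $\varrho\in(\lambda_0,2\lambda_0-1)$ at distance at least $c\gamma_0\lambda_0$ from the moduli of all eigenvalues. Put $\mathcal S=\mathcal A/\varrho$, with stable and unstable projections $P_-$ and $P_+$, and define
$$
Q(\Delta)=\sum_{i\ge0}\|\mathcal S^iP_-\Delta\|^2-\sum_{i\ge1}\|\mathcal S^{-i}P_+\Delta\|^2 .
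$$
Then $Q(\mathcal S\Delta)\le Q(\Delta)-\frac12\|\Delta\|^2$. Cramer's rule bounds the resolvent of $\mathcal S$ near the unit circle by $\gamma_0^{-C}$, so $\|Q\|\le\gamma_0^{-C}$. This is polylogarithmic, and the error term is therefore absorbed: $Q(\Delta_{t+1})\le\varrho^2Q(\Delta_t)$.

On the top eigenvector, $Q\le-c\|\cdot\|^2$. As before, the corresponding set of states has volume at most $\exp(C\Lambda^4-c\gamma_0n)$. Since $V\le\eta^{\kappa/2-1}$, Proposition 1 and a union bound give probability at most $\frac12e^{-V}$. ∎

## Appendix C. Proof of Theorem 3

Choose $C_0$ so that $Y_t\ge2L$ for $t\le t_*$. This is possible because $Y_t\gtrsim\alpha^{t/2}/\theta$.

**Lemma 7.** *There is a constant $b_1$ with the following property. If $b\ge b_1$, then $2L\le Y_{t_*}\lesssim1$ and $\|\xi_{t_*}\|+\|r_{t_*}\|\le\eta^{cb}$. In case (b) of Theorem 3, the same holds for every admissible $b$, with $e^{-\lambda/2}$ in place of $\eta^{cb}$.*

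*Proof.* **Small states stay small.** Suppose that at some $s\le t_*$ we have $Y_s\lesssim\alpha^{s/2}/\theta$ and $\|\xi_s\|+\|r_s\|=\rho\le\eta^{20}$.

Up to time $t_*$ we have $j\le F/2$, so $E\asymp F+k$. While $E_t\le1$, (8) gives $E_{t+1}\le E_t+C\eta E_t^{3/2}$. Thus $E$ at most doubles by time $t_*$. It follows that $Y_{t_*}\lesssim1$ and $\|\xi_{t_*}\|+\|r_{t_*}\|\lesssim\rho$. Taking $s=0$ proves the statement for case (b).

**The state becomes small when $b$ is large.** Let $t_0$ be the last time with $\alpha^{t/2}/\theta\ge C_1/(b\eta)$, where $C_1$ is large. Put $P_t=\frac2{1+\beta}p_t^\top Y_{t-1}^{-1}p_t$. For $t\le t_0$, smoothness and $\beta\le\sqrt\alpha$ give
$$
F_{t+1}+P_{t+1}\le F_t+P_t-b\eta P_{t+1}+4L\|w_t\|^2\le F_t+P_t-\tfrac12b\eta P_{t+1}.
$$
In particular, $F+P\lesssim\theta^{-2}$ and $Y\lesssim1/\theta$.

Suppose that $Y\le\bar Y$ on a subinterval. Put $u=c\min\{1,((b\eta)^2\bar Y)^{-1}\}$ and
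$$
U=F+(1+b\eta/8)P-ub\eta J .
$$
Since $|J|\lesssim\sqrt{\bar YFP}$, we have $U\asymp F+P$. Combining the preceding inequality with (5) gives $U_{t+1}\le(1-cub\eta)U_t$. The rate of decay is therefore at least
$$
c\eta\min\{b,\,1/(\theta\bar Y)\}.
$$

We apply this three times.

1. With $\bar Y=C/\theta$, it shows that $\theta^2F_t$ and $\theta Y_t$ are $O(e^{-c\eta t})$.
2. After $C/\eta$ steps the rate therefore exceeds $2\delta$, provided that $b_1$ is large. Hence $Y_t\asymp\alpha^{t/2}/\theta$ up to $t_0$.
3. The rate is at least $cb\eta$ while $\alpha^{t/2}/\theta$ falls from $(b\eta)^{-2}$ to $C_1/(b\eta)$. Since $b\eta\le\eta^\kappa$, this takes at least $c\Lambda/\eta$ steps.

For $b_1$ large we obtain $\|\xi_{t_0}\|+\|r_{t_0}\|\le\eta^{cb}\le\eta^{20}$. The first part of the proof now applies. ∎

Lemma 7 gives the bound on $f(x_{t_*})$. It also shows that $t_*$ is good for the lowest fine level, which proves the last statement of Theorem 3.

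It remains to produce the spike. We use a discrete logarithmic convexity argument, in the spirit of Agmon and Nirenberg (1967). Put
$$
\pi_t=H^{-1/2}p_t,\qquad n_t=\|\pi_t\|,\qquad X_t=n_t+n_{t+1}.
$$
By Lemma 7, $X_{t_*}\le e^{-\lambda'}$ for some $\lambda'\asymp\lambda$ with $b+3\Lambda\le\lambda'\le1/\eta$. We work on $[t_*,t_*+C/\eta]$, where $Y\gtrsim1$, and we will check that $Y\lesssim1$ at every time used.

**Logarithmic convexity.** By (2),
$$
\pi_{t+1}+\beta\pi_{t-1}=(1+\beta-B_t)\pi_t,\qquad B_t=2(1+\beta)D_{t-1}^{-1}+O\big(\theta(\|\xi_{t-1}\|+\|\xi_t\|)\big).\tag{20}
$$
While $Y\asymp1$, we have $X_{t+1}\asymp X_t$ and $X_t^2\asymp\|y_{t-1}\|^2+\|y_t\|^2$. Moreover,
$$
B_{t+1}=\alpha^{-1/2}B_t^\top+O(\eta X_t^2+\theta X_t).
$$
Define $\Theta_t=\pi_{t+1}\cdot\pi_{t-1}-n_t^2$ and $\Xi_t=(\pi_{t+1}-\pi_t)\cdot(\pi_{t+1}-\beta\pi_t)$. Equation (20) gives
$$
\Theta_{t+1}+\Xi_t=-\pi_t^\top B_{t+1}\pi_{t+1},\qquad\beta\Theta_t+\Xi_t=-\pi_{t+1}^\top B_t\pi_t .
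$$
With $\bar\beta=\beta/\sqrt\alpha\in[1-b\eta,1]$, it follows that
$$
\Theta_{t+1}=\bar\beta\,\Theta_t+(\alpha^{-1/2}-1)\,\Xi_t+O(\eta X_t^4+\theta X_t^3).
$$
Since $\pi_{t+1}-\beta\pi_t=(1+\beta)y_t$, we have $\Xi_t\ge\|y_t\|^2-Cb\eta X_t^2$. Summing, and using $\theta/\eta\asymp b\eta=o(1)$, we obtain
$$
n_{t+1}n_{t-1}-n_t^2\ge\Theta_t\ge-Ce^{-2\lambda'}+\eta\sum_{t_*\le\tau<t}\bar\beta^{\,t-\tau}(c-CX_\tau^2)X_\tau^2.\tag{21}
$$

**The state returns to order one.** Choose a constant $C_2$ so that $\alpha^{(t-t_*)/2}Y_{t_*}\le\mu/6$ during the last $3/\eta$ steps of $[t_*,t_*+C_2/\eta]$. Then choose a small constant $c_2$.

Suppose that $n_t<c_2$ on this entire interval. Then $Y\lesssim1$, and $D\preceq1/3$ on its last part. There (20) gives $n_{t+1}+n_{t-1}\ge4n_t$. So $n_t\lesssim2^{-1/\eta}$ at the midpoint of that part, which is a deterministic time. By Proposition 1, this has probability at most
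$$
C\exp(\ell+Cb\Lambda)\,2^{-d/\eta}\le e^{-c/\eta}.
$$
In case (b) we used $\ell\lesssim\lambda$. Outside this event, let $t_2$ be the first time after $t_*$ with $n_t\ge c_2$. Until then $Y\lesssim1$.

**The growth rate is then large.** Let $t_1$ be the first time after $t_*$ with $n_t\ge e^{-\lambda'}/\eta$, and put $\rho_t=n_t/n_{t-1}$. By (21) and induction, $\rho_t$ is at least one and increasing on $[t_1,t_2]$.

Put $g=(c_3\eta\lambda')^{1/3}$ with $c_3$ small. Then $g\ge b\eta$. We claim that $\rho_{t_2}\ge1+g$.

Otherwise (21) gives $\rho_{t+1}-\rho_t\gtrsim\eta/g$ for $t_1+1/g\le t<t_2$. Hence $t_2-t_1\lesssim1/g+g^2/\eta$, and
$$
\log(n_{t_2}/n_{t_1})\lesssim1+g^3/\eta=1+c_3\lambda'.
$$
The left side is at least $\lambda'-\Lambda-C\ge\lambda'/2$. This is a contradiction for small $c_3$.

**The growth continues to height $\lambda$.** Let $h_0=c_4g^3/\eta$ with $c_4$ small. Suppose that $\rho_\tau\ge1+g/2$ and $n_\tau^2\le h_0$ for $t_2\le\tau\le t$. Then
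$$
t-t_2\lesssim\Lambda/g\le1/\eta,\qquad\sum_{\tau=t_2}^tn_\tau^2\lesssim h_0/g .
$$
So $Y^2$ increases by only $O(g^2)$ and stays bounded. By (21), $\rho_{\tau+1}\ge\rho_\tau(1-C\eta n_\tau^2/g)$. Therefore
$$
\rho_{t+1}\ge(1+g)(1-C\eta h_0/g^2)\ge1+g/2 .
$$
The induction continues until $n_t^2>h_0$. At that time $F_{t-1}+F_t\gtrsim n_t^2>h_0\asymp\lambda$, which proves the theorem. ∎
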